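\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\wrap}{\mathrm{wrap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Existence and number of local minima for geodesic and chordal cost in $n$-pose 2D pose-graph SLAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we count the local minima that a 2D pose-graph SLAM problem of any size can have when its measurements are perfect and its covariances are spherical. For \textit{geodesic cost}, on every graph, the worst-case number of wrapping patterns that contain a local minimum lies between a fixed power of the number of spanning trees and that number itself. For \textit{chordal cost}, we find all graphs on which the ground truth is always the only local minimum. For every graph built on a robot trajectory, we also determine the worst-case number of chordal local minima up to an absolute constant in the exponent. Finally, we exhibit local minima that no choice of orientation cost or variances removes. There can be exponentially many of them, even on graphs where orientation estimation alone has no suboptimal minimum.

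\textit{Keywords} --- Pose-graph SLAM, local minima, spanning trees
\end{abstract}

\section{INTRODUCTION}

Pose-graph SLAM recovers the poses of a robot from measurements of one pose relative to another. The poses are the nodes of a graph, the measurements are its edges, and the estimate minimizes a weighted sum of squared residuals. This sum is nonconvex, so an iterative solver may stop at the wrong answer. Two basic questions are therefore which problems have suboptimal local minima, and how many such minima they have.

The known answers concern problems that reduce to one or two angles. Wang et al.\ reduced pose graphs with two ``anchor'' poses to a search in one variable \cite{Wang2012}, and compared two orientation costs for one step of feature-based SLAM \cite{Wang2018}. Kong, Zhao, Zhao and Huang \cite{Kong} treated three poses with the measurements $0\to1$, $1\to2$ and $0\to2$. For perfect measurements, they proved that geodesic cost has suboptimal local minima and that chordal cost has none. They left the $n$-pose case open, and it is the subject of this paper.

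For large graphs, a candidate solution can be certified by duality \cite{Carlone2016,Rosen}, and convergence or uniqueness can be proved near the optimum \cite{Carlone2013,Ding}. The wrapping of angles can be encoded by one integer per independent cycle \cite{CarloneCensi}, and twisted local minima have been observed numerically \cite{Holmes}. These works do not count local minima.

More is known when positions are left out. Chordal cost is then the energy of the Kuramoto model. Its twisted minima have been studied on cycles and planar graphs \cite{Wiley,Delabays}, and convex costs such as the geodesic one have been studied on cycles \cite{Groisman}. Chordal cost has no suboptimal minima on good expanders \cite{Abdalla}, for weight matrices of rank-width one \cite{Wu}, or after a small increase in dimension \cite{McRae}. We will see that the position terms change the picture completely.

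We study the full cost, with positions, on graphs of any size. Our contributions are:
\begin{itemize}
\item \textit{Geodesic cost.} Let $\tau$ be the number of spanning trees of the graph. At most $\tau$ wrapping patterns contain a local minimum, and for suitable variances at least $\tau^{1/545}$ do (Theorem \ref{thm:geo}).
\item \textit{Uniqueness for chordal cost.} The ground truth is always the only local minimum if and only if every block of the graph has at most two measuring poses or is one exceptional graph on four poses (Theorem \ref{thm:unique}). Along a trajectory, the triangle of \cite{Kong} is the only loop that qualifies.
\item \textit{The number of chordal minima.} For a trajectory with $n_b$ steps inside the other blocks, the worst-case number of local minima lies between $2^{n_b/27}$ and $9^{n_b}$ (Theorem \ref{thm:count}).
\item \textit{Any cost and any variances.} Suppose a loop remains after overlapping views are joined. Then some ground truth has suboptimal local minima, whatever orientation cost and variances are prescribed (Theorem \ref{thm:any}). On graphs of girth at least five, with bounded degrees that are all at least three, there are exponentially many.
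\end{itemize}

Section \ref{sec:form} formulates the problem. Sections \ref{sec:geo}, \ref{sec:chord} and \ref{sec:any} treat geodesic, chordal and general orientation costs. Section \ref{sec:ex} gives examples and a partial extension to 3D, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{Formulations of an $n$-pose planar pose-graph SLAM problem}\label{sec:form}

\subsection{Notation and conventions}

We identify the plane with $\C$, as in \cite{Carlone2016}, and $\log$ is to base 2. A pose graph $\G$ is a connected directed graph on $0,\dots,n-1$, with $n\ge2$, no self-loops, and at most one edge between any two poses. The edge $i\to j$ is a measurement of pose $j$ taken from pose $i$, which is its \textit{tail}. Connectivity, paths, cycles, degrees and spanning trees refer to the undirected graph. A \textit{block} is a bridge or a maximal 2-connected subgraph. A \textit{trajectory graph} is a pose graph containing every odometry edge $i\to i+1$.

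\subsection{The $n$-pose problem}

Pose $i$ has true position $q_i\in\C$ and estimated position $p_i\in\C$. Let $\theta_i$ be its estimated orientation minus its true orientation, and let $z_i=e^{\ii\theta_i}$. We fix $p_0=q_0$ and $\theta_0=0$, and collect the other variables in $P\in\C^{n-1}$ and $\Theta\in\mathcal S=(\R/2\pi\mathbb Z)^{n-1}$.

Each measurement has a position weight $w_{ij}>0$ and an orientation weight $\kappa_{ij}>0$, the inverses of its variances. For perfect measurements the cost is
\begin{align}
F(P,\Theta)&=\sum_{i\to j}w_{ij}|p_j-p_i-z_i(q_j-q_i)|^2+g(\Theta),\label{eq:F}\\
g(\Theta)&=\sum_{i\to j}\kappa_{ij}\,\rho(\theta_j-\theta_i).\nonumber
\end{align}
The \textit{orientation cost} $\rho$ is continuous, even, $2\pi$-periodic and nonnegative, and vanishes exactly on $2\pi\mathbb Z$. Geodesic cost is $\rho(x)=\wrap(x)^2$, where $\wrap(x)\in[-\pi,\pi)$ is congruent to $x$ modulo $2\pi$. Chordal cost is $\rho(x)=2-2\cos x$. The ground truth is the only point of zero cost, so all other local minima are suboptimal.

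\subsection{Dimensionality reduction}

For fixed $\Theta$, the first sum in \eqref{eq:F} is a strictly convex quadratic in $P$. Its minimizer $P^\star(\Theta)$ is continuous in $\Theta$. Call its minimum value $h(\Theta)$. The local minima of $F$ then correspond exactly to those of
\begin{equation}
f(\Theta)=h(\Theta)+g(\Theta).
\end{equation}
This elimination is standard \cite{Wang2015}. The function $h$ is a positive semidefinite Hermitian form in the variables $z_i$ of the tails, and it vanishes when they are all equal. On a tree, $h=0$. On a cycle,
\begin{equation}\label{eq:cycle}
h=\Big|\sum_{i\to j}\pm z_i(q_j-q_i)\Big|^2\Big/\sum_{i\to j}w_{ij}^{-1},
\end{equation}
where the signs record the directions of the edges along the cycle.

Relative poses in different blocks can be chosen independently. Hence $f$ is the sum of the costs of the blocks, in separate variables.

\subsection{Counting local minima}

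Local minima need not be isolated, so we count them through their surroundings. A \textit{well} of a continuous function $f$ on a compact space is a nonempty open set $U$ with
\[
\inf_U f<\inf_{\partial U}f ,
\]
where $\inf\emptyset=\infty$. Every well contains a local minimum. Let $N(f)$ be the largest number of pairwise disjoint wells. If $f$ has finitely many local minima, then $N(f)$ is their number.

\begin{lemma}\label{lem:persist}
Let $f_0$ and $f_1$ be continuous on $\mathcal S$.

(a) Any finitely many wells of $f_0$ are wells of every continuous function uniformly close enough to $f_0$.

(b) Suppose $f_0$ is constant on a compact set $Z$ and strictly larger on the rest of a neighborhood of $Z$. Suppose $f_1|_Z$ has $k$ disjoint wells. Then $f_0+\varepsilon f_1$ has $k$ disjoint wells for all small $\varepsilon>0$. They can be taken arbitrarily close to the minimizers of $f_1|_Z$ in the given wells.
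\end{lemma}

In particular, if $Z$ splits into $k$ disjoint nonempty closed sets, then (b) applies to every $f_1$, including $f_1=0$.

\begin{remark}\label{rem:zero}
By (a), a construction of wells may use zero weights, provided the edges with $w_{ij}>0$ connect the graph. It may also place several poses at one point. The wells survive when the zero weights are made slightly positive, the poses are moved slightly apart, and small measurement noise is added.
\end{remark}

\section{Counting local minima of geodesic cost}\label{sec:geo}

\subsection{Dividing $\mathcal S$ into regions}

Delete from $\mathcal S$ all points at which some edge has $\theta_j-\theta_i\equiv\pi$. We call the connected components of the remainder \textit{regions}. A region is one pattern of wrapping, and for three poses the regions are the sets $\mathcal R_{-1},\mathcal R_0,\mathcal R_1$ of \cite{Kong}.

At a deleted point, $f$ and $g$ have a concave kink along some coordinate, so neither has a local minimum there. Each region lifts to a convex polytope in $\R^{n-1}$, on which $g$ is a strictly convex quadratic. Thus a critical point of $g$ in a region is a strict local minimum, and is the only one in that region.

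\subsection{Main result: Spanning trees govern the count}

\begin{theorem}\label{thm:geo}
Let $\G$ be any pose graph, with $\tau$ spanning trees, and fix any ground truth. There are at most $\tau$ regions. For some weights, at least $\tau^{1/545}$ regions contain a local minimum of the geodesic cost.
\end{theorem}

In particular, geodesic cost has a unique local minimum for all weights exactly when $\G$ is a tree. The number of spanning trees is an established measure of how accurate a SLAM estimate is \cite{Khosoussi}. By Theorem \ref{thm:geo}, the same number measures how many wrong wrappings can trap a solver. We have not optimized the exponent. Proposition \ref{prop:deg} in the appendix gives a better one for graphs of large degree.

\section{Counting local minima of chordal cost}\label{sec:chord}

\subsection{Anchors}

Adapting a term of \cite{Wang2012}, we call the tails of the edges of a subgraph its \textit{anchors}. The \textit{diamond} is the graph on four poses with edges
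\[
u\to v,\quad a\to u,\quad a\to v,\quad b\to u,\quad b\to v .
\]
A block is \textit{good} if it has at most two anchors or is a diamond. Otherwise it is \textit{bad}. Put
\[
n_b=\sum_{B\text{ bad}}(|B|-1),
\]
where $|B|$ is the number of poses in the block $B$.

\subsection{Main result: The graphs with a unique minimum}

\begin{theorem}\label{thm:unique}
If every block of $\G$ is good, then for every ground truth and all weights, the ground truth is the only local minimum of the chordal cost.

If some block is bad, then for every ground truth with no three positions collinear, there are weights with $N(f)\ge2$.
\end{theorem}

The blocks of a trajectory graph are intervals of consecutive poses. In each, all poses except possibly the last are anchors, and none is a diamond. So its good blocks are the single edges and the triangles closed by an edge $i\to i+2$. The number $n_b$ then counts the odometry steps in all the remaining blocks.

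\subsection{Main result: The number of minima}

Let $M(\G)$ be the largest value of $N(f)$ for chordal cost, over all ground truths and weights.

\begin{theorem}\label{thm:count}
Every trajectory graph satisfies
\[
2^{n_b/27}\le M(\G)\le 9^{n_b}.
\]
The upper bound holds for every pose graph.
\end{theorem}

Up to a constant factor, the exponent depends only on how many steps the loops enclose. The number of loop closures does not enter, because a single one already gives exponentially many minima:

\begin{proposition}\label{prop:loop}
Let $\G$ consist of $L\ge2$ odometry edges and one edge between poses $0$ and $L$, in either direction. Let all weights equal 1, and let $r\ge5$ be an integer. For some ground truth, both chordal and geodesic cost have $N(f)\ge3^{\lceil L/r\rceil-1}$.
\end{proposition}

\section{Local minima of an arbitrary orientation cost}\label{sec:any}

The lower bounds in Theorems \ref{thm:geo}--\ref{thm:count} choose the weights. We now take the weights and $\rho$ as given. For instance, all variances may be equal, as in \cite{Kong}.

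\subsection{Joining views into submaps}

The \textit{view} of an anchor $i$ is the set consisting of $i$ and the poses it measures. Start with the list of all views. As long as two sets in the list share at least two poses, replace them by their union. We call the final sets \textit{submaps}.

Let $\mathcal H$ be the bipartite graph that joins each submap to the poses in it. Write $m$ for its number of edges, $\Delta$ for its largest degree, and $\beta$ for its number of independent cycles. Thus $\beta$ counts the loops that joining does not absorb.

\subsection{Main result: Mirror-image minima}

\begin{theorem}\label{thm:any}
For every pose graph, every orientation cost $\rho$ and all positive weights, there is a ground truth with
\[
\log N(f)\ge\left\lceil\frac{\beta^2}{4\Delta^5m}\right\rceil .
\]
In particular, suboptimal local minima occur whenever $\beta\ge1$.
\end{theorem}

At these minima, some triangles in the map are replaced by their mirror images. This is the flip ambiguity of rigidity theory \cite{Hendrickson}. It appears here although every pose is only rotated and never reflected.

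\section{Examples and Discussion}\label{sec:ex}

\textit{The direction of one edge.} Take the triangle of \cite{Kong}, but let the last pose measure the first, so the edges are $0\to1$, $1\to2$, $2\to0$. Use unit weights and an equilateral ground truth of side $s$. With $\omega=e^{2\pi\ii/3}$, the chordal cost is
\[
f=\frac{s^2}{3}|z_0+\omega z_1+\omega^2z_2|^2+\sum_{i<j}|z_i-z_j|^2 .
\]
The point $z=(1,\omega,\omega^2)$ is critical for both terms and has cost 9. Its second derivative in a direction $x$ is
\[
\Big(\frac{s^2}{3}-1\Big)\sum_{i<j}(x_i-x_j)^2 .
\]
So it is a strict local minimum for $s>\sqrt3$. The uniqueness theorem of \cite{Kong} depends on which pose takes the third measurement.

\textit{Minima with the correct wrapping.} In the proof of Proposition \ref{prop:loop}, each of $J=\lceil L/r\rceil-1$ stretches of the loop carries $-1$, $0$ or $1$ extra turns. Choose the turns to cancel in pairs. This gives $3^{\lfloor J/2\rfloor}$ local minima in the region of the ground truth. Their orientation residuals are at most $2\pi/r$, up to an arbitrarily small error. They remain local minima of geodesic cost when $\wrap$ is replaced by the identity. So knowing the correct wrapping can still leave exponentially many minima.

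\textit{Expanders.} Suppose $\G$ has no cycle shorter than five, and all its degrees lie between 3 and $d$. No two views share two poses, so the views are the submaps. If $\G$ has $E$ edges, then $\beta=E-n+1>E/3$, $m\le2E$ and $\Delta\le d+1$. Theorem \ref{thm:any} gives a ground truth with $N(f)\ge2^{c_dn}$, where $c_d>0$ depends only on $d$. For chordal cost, Theorem \ref{thm:count} shows that this order of growth is sharp.

This applies with equal weights to the non-bipartite Ramanujan graphs of large girth in \cite{LPS}. When their degree is a large enough constant, gradient flow on the chordal orientation cost $g$ alone reaches the truth from almost every start \cite{Abdalla}. Adding perfect position measurements can thus create exponentially many local minima.

\textit{Three dimensions.} In \eqref{eq:F}, take $p_i,q_i\in\R^3$, replace $z_i$ by $R_i\in SO(3)$, and apply $\rho$ to the rotation angle of $R_i^\top R_j$. Both noise-free theorems of \cite{Kong} extend as follows.

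\begin{proposition}\label{prop:3d}
In 3D, the following hold for every ground truth.

(a) A cycle with equal orientation weights has a suboptimal local minimum if $n\ge3$ for geodesic cost, and if $n\ge5$ for chordal cost.

(b) If every block has at most two anchors, then the ground truth is the only local minimum of chordal cost.
\end{proposition}

\section{Conclusion}\label{sec:concl}

We have found all planar pose graphs on which chordal cost always has a unique minimum for perfect measurements. Up to absolute constants in the exponent, we have also found the worst-case number of chordal minima on every trajectory graph, and the worst-case number of regions with a geodesic minimum on every graph. Wrapping is one source of local minima. The position terms are a second source, and changing the orientation cost does not remove it.

Three questions remain open. Theorem \ref{thm:geo} does not bound the number of geodesic minima inside one region. Its lower bound uses widely different variances, and we do not know the count on a general graph when they are equal. In 3D, we have only the partial answer of Proposition \ref{prop:3d}.

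\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:persist}]
Part (a) holds because the inequality defining a well is strict.

For (b), let $K_1,\dots,K_k$ be the sets of minimizers of $f_1|_Z$ in the given wells. They are compact and disjoint. Let $U_t$ be the open $\delta$-neighborhood of $K_t$ in $\mathcal S$. For small $\delta$, the closures $\overline U_t$ are disjoint and lie in the given neighborhood of $Z$, and $\overline U_t\cap Z$ lies in the $t$-th well.

The set of points of $\partial U_t$ with $f_1\le f_1(K_t)$ is compact and misses $Z$. On this set, $f_0$ exceeds $f_0(Z)$ by a fixed positive amount. So for small $\varepsilon$, the function $f_0+\varepsilon f_1$ is larger at every point of $\partial U_t$ than on $K_t$.
\end{proof}

\subsection*{Geodesic cost}

For a connected graph $G$, let $\mu(G)$ be the largest number of local minima of the geodesic $g$, over all weights. It has four properties.
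\begin{itemize}
\item It is multiplicative over blocks.
\item It does not increase when a non-bridge edge is deleted, by Lemma \ref{lem:persist}(a). It does not increase when an edge is contracted, by Lemma \ref{lem:persist}(b) with $f_0$ the cost of that edge.
\item If $H_1,\dots,H_k$ are vertex-disjoint connected subgraphs, then $\mu(G)\ge\prod\mu(H_t)$. Indeed, they extend to a connected spanning subgraph by adding bridges.
\item A cycle of length $\ell$ has $\mu\ge\max(3,\ell-1)$. With equal weights, equal steps $2\pi k/\ell$ give a local minimum for each integer $|k|<\ell/2$.
\end{itemize}

Call two vertices of a graph $H$ \textit{tied} if a path of bridges of $H$ joins them. This is an equivalence relation. Two untied vertices in one component of $H$ stay untied when $H$ is enlarged, since a path of bridges is the only path between its ends.

The next proposition uses the fact that averaging points on a circle can have many local minima, c.f.\ \cite{Hotz}.

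\begin{proposition}\label{prop:attach}
Let $H$ be a connected subgraph of $G$, and let $U$ be a set of vertices outside $H$. If each $u\in U$ has $s_u$ pairwise untied neighbors in $H$, then $\mu(G)\ge\prod_u s_u$.
\end{proposition}

\begin{proof}
We first build a local minimum on $H$ at which untied vertices have different angles. Order the blocks of $H$ so that each meets the earlier ones in one vertex. The new end of a bridge receives the angle of its old end.

For any other block, take an open ear decomposition that starts with a cycle through the old vertex, and discard the ears that are single edges. Let the angle go once around the circle along the first cycle, in steps from $(0,\pi)$. The ends of each later ear have different angles. Interpolate between them along a shorter arc, again in steps from $(0,\pi)$. Choose the steps so that each new angle differs from all earlier ones. Then only tied vertices share an angle.

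Direct the retained edges of each such block toward increasing angle. The result is strongly connected, so it carries a positive circulation. Give each edge the weight equal to its flow divided by its step, and give the bridges weight 1. Conservation of flow says that the gradient vanishes. We obtain a strict local minimum $\Theta_H$ on a connected spanning subgraph of $H$.

Now fix $u\in U$, and let $y_1,\dots,y_s$ be the distinct angles of its $s=s_u$ chosen neighbors. Their antipodes cut the circle into $s$ arcs. Let $\kappa_j$ be the average length of the two arcs that meet at the antipode of $y_j$. The function
\[
D(x)=\sum_j\kappa_j\wrap(x-y_j)
\]
has slope $2\pi$ and drops by $2\pi\kappa_j$ at that antipode. So it takes the same value at the midpoints of all the arcs. This value is its mean over the circle, which is zero. Hence $\sum_j\kappa_j\wrap(x-y_j)^2$ has $s$ strict local minima.

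Apply Lemma \ref{lem:persist}(b), with $f_0$ the cost on $H$, $f_1$ the cost of the chosen edges to $U$, and $Z$ the set where the angles on $H$ equal $\Theta_H$.
\end{proof}

\begin{proposition}\label{prop:deg}
A connected graph with $n\ge2$ vertices and degrees $d_v$ satisfies
\[
\log\mu\ge\tfrac14\sum_v\log d_v-\tfrac52n .
\]
\end{proposition}

\begin{proof}
Take a maximum cut $(W,U)$. Each vertex has at least half its neighbors on the other side. Name the sides so that $U$ carries at least half of $\sum_v\log d_v$.

Start with the subgraph $H$ induced by $W$, and visit the vertices $u\in U$ in turn. Let $e_u\ge d_u/2$ be the number of neighbors of $u$ in the current $H$. Let $s_u$ be the largest number of pairwise untied neighbors within one component of $H$. If $s_u\ge\sqrt{e_u}$, mark $u$ and leave $H$ unchanged. Otherwise add $u$ and its $e_u$ edges to $H$.

Let $\Psi$ be twice the number of components of $H$ plus the number of its bridges. Initially $\Psi\le2|W|$. Suppose $u$ is added, and its neighbors lie in $c$ components. Let the $t$-th of these contain $j_t$ neighbors, in $k_t$ classes of tied vertices.

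The number of components falls by $c-1$, and at most $c$ bridges are created. The bridges on a path between two tied neighbors now lie on cycles. So at least $j_t-k_t$ bridges disappear in the $t$-th component. Since $j_t-k_t+1\ge j_t/k_t\ge j_t/s_u$, the change in $\Psi$ is at most
\[
2-\sum_t(j_t-k_t+1)\le2-\frac{e_u}{s_u}\le2-\sqrt{e_u}.
\]
As $\Psi\ge0$, the sum of $\sqrt{e_u}$ over the added vertices is at most $2n$. The same is then true of the sum of $\log\sqrt{e_u}$.

Assign each marked vertex to the component of the final $H$ that contains its $s_u$ untied neighbors. Proposition \ref{prop:attach}, applied to each component with its assigned vertices, gives
\[
\log\mu\ge\sum_{u\in U}\log\sqrt{e_u}-2n\ge\tfrac12\sum_{u\in U}(\log d_u-1)-2n .
\]
The claim follows from the choice of $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
\textit{Upper bound.} This is a count of regions in a toric arrangement, c.f.\ \cite{ERS}; we give a direct argument. Each region lifts to a nonempty bounded polytope
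\begin{equation}\label{eq:poly}
|\theta_j-\theta_i-2\pi k_{ij}-\eta_{ij}|<\pi\quad\text{for all }i\to j,
\end{equation}
with integers $k_{ij}$ and $\eta=0$. Call two vectors $k$ equivalent if they differ by a vector $(a_j-a_i)$ with integers $a_i$. Different regions give inequivalent vectors.

The polytopes stay nonempty for small $\eta$. Choose $\eta$ so that its signed sum around no cycle is a multiple of $\pi$. At each vertex of such a polytope, the tight edges then form a spanning tree. Fix a linear function of $\Theta$ that has no zero coefficient when expanded in the edge differences of any spanning tree. To each polytope, assign the tree $T$ at a vertex minimizing this function.

The signs of the coefficients tell whether each edge of $T$ is tight at $\pi$ or at $-\pi$. Normalize $k$ to vanish on $T$. Then $T$ determines the vertex, and \eqref{eq:poly} determines the rest of $k$. So the assignment is injective.

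\textit{Lower bound.} If the $w_{ij}$ are small, then $f$ is uniformly close to $g$. It then has a local minimum in every region where $g$ has one. So it suffices to prove $\log\tau\le545\log\mu$. Both sides add over blocks, and the inequality holds for an edge and for a cycle. Assume that $\G$ is 2-connected and is not a cycle.

A \textit{thread} is a maximal path whose inner vertices have degree 2. Let $G^*$ be obtained by contracting every thread of length at least 3 to length 2. Then $\mu(G^*)\le\mu(\G)=\mu$. The graph $G^*$ has $n^*=n_3+n_2$ vertices, where $n_3$ have degree at least 3 and $n_2$ are midpoints of threads.

\textit{Step 1: long threads.} A spanning tree omits at most one edge of each thread. Group the spanning trees by the set of threads they cut. The same sets occur for $\G$ and $G^*$. For a given set, $\G$ has $\prod(\ell/2)$ times as many trees as $G^*$, where $\ell$ runs over the lengths, at least 3, of the cut threads. Contracting the uncut threads turns these into cycles through one vertex, so $\mu\ge\prod(\ell/2)$. Therefore
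\begin{equation}\label{eq:step1}
\tau\le\mu\,\tau(G^*).
\end{equation}

\textit{Step 2: the size of $G^*$.} Let $T$ be a spanning tree of $G^*$ with the largest number $\lambda$ of leaves. A connected graph on at least two vertices, $s$ of which have degree other than 2, has a spanning tree with at least $(s-2)/4+2$ leaves \cite[Theorem 1]{BK}. So $\lambda\ge n_3/4$. Also, $T$ contains only $n_3-1$ whole threads, so $\lambda\ge n_2-n_3$. Hence $n^*\le9\lambda$.

Let each leaf choose a neighbor other than its parent in $T$. The graph of these choices has at most one cycle in each component, so it is 3-colorable. We obtain a set $U$ of at least $\lambda/3$ leaves, each with two neighbors in the tree $T-U$.

Start with $H=T-U$, and visit each $u\in U$. If its two neighbors are tied in the current $H$, add $u$ and these two edges. This creates a new block that is a cycle. Otherwise mark $u$. If $a$ vertices are added, the cycles give $\mu\ge3^a$, and Proposition \ref{prop:attach} gives $\mu\ge2^{|U|-a}$. Therefore
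\begin{equation}\label{eq:step2}
\log\mu\ge|U|/2\ge n^*/54 .
\end{equation}

\textit{Step 3: degrees.} A rooted spanning tree is determined by the parent of each vertex, so $\tau(G^*)$ is at most the product of the degrees of $G^*$. Proposition \ref{prop:deg} and \eqref{eq:step2} give
\[
\log\tau(G^*)\le4\log\mu+10n^*\le544\log\mu .
\]
Together with \eqref{eq:step1}, this completes the proof.
\end{proof}

\subsection*{Chordal cost}

The cost $f$ is unchanged by a common rotation, so we may treat all the angles of a block as free.

\begin{proposition}\label{prop:four}
Let $f=\sum_{i<j}c_{ij}|z_i-z_j|^2$ on four poses, with symmetric coefficients $c_{ij}\ge0$. Suppose some pose $u$ has $c_{uj}>0$ for all $j\ne u$. Then $z$ is constant at every local minimum.
\end{proposition}

\begin{proof}
Suppose $z$ is a nonconstant local minimum, so $f>0$ there. Stationarity gives $\sum_{j\ne i}c_{ij}z_j=\lambda_iz_i$ with $\lambda_i$ real. Let $S$ have diagonal entries $\lambda_i$ and off-diagonal entries $-c_{ij}$. Then $K=\mathrm{span}_\C(z,\bar z)$ lies in $\ker S$, and $\mathbf 1^\top S\mathbf 1=-f<0$. With entrywise products, the second-order condition reads
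\begin{equation}\label{eq:second}
(xz)^*S(xz)\ge0\quad\text{for all }x\in\R^4 .
\end{equation}

If $\dim K=1$, we may rotate $z$ to be real. Then $x=z$ violates \eqref{eq:second}.

Otherwise $K+\C\mathbf 1$ is a hyperplane in $\C^4$. Requiring $xz$ to lie in it imposes two real conditions, so there is a nonconstant solution $x$. Write $xz=k+\alpha\mathbf 1$ with $k\in K$. By \eqref{eq:second}, $-|\alpha|^2f\ge0$, so $\alpha=0$. Thus multiplication by $x$ preserves $K$, and so does multiplication by any polynomial in $x$.

Let $I$ be the level set of $x$ containing $u$. Then $K=\mathbf 1_IK\oplus\mathbf 1_{I^c}K$, and both summands have dimension one. After rotating so that $z_u=1$, the vector $\mathbf 1_Iz$ is therefore real. It also lies in $\ker S$. Using it as $x$ in \eqref{eq:second} gives
\[
0\le\mathbf 1_I^\top S\mathbf 1_I=-\sum_{i<j\text{ in }I}c_{ij}|z_i-z_j|^2 .
\]
Hence $z=1$ on $I$, and $S\mathbf 1_I=0$. But $(S\mathbf 1_I)_j\le-c_{uj}<0$ for $j\notin I$, a contradiction.
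\end{proof}

\begin{proposition}\label{prop:bad}
A bad block contains a cycle with at least three anchors, or three poses that all measure the same two poses.
\end{proposition}

\begin{proof}
Let $B$ be a block with at least three anchors that contains neither. We show that it is a diamond. Every cycle has at least two anchors, so every cycle of $B$ has exactly two. A path with a single anchor is either one edge, or two edges leaving its middle pose.

Take a cycle of $B$, and an edge whose tail $c$ is not an anchor of that cycle. By 2-connectivity, this edge lies on an ear of the cycle. The ends of the ear split the cycle into two arcs. Each arc forms a cycle with the ear, so each arc has a single anchor. These two anchors differ, so $c$ is the only anchor of the ear. The three paths cannot all have length two, and at most one is an edge. So they form a diamond, which we label as in Section \ref{sec:chord}.

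If $B$ is larger, this diamond has an ear. Up to exchanging $a$ and $b$, there are three cases.
\begin{itemize}
\item The ear joins $a$ and $b$. The path $a,u,v,b$ closes a cycle with three anchors.
\item The ear joins $a$ to $u$ or $v$. It is closed by a path with anchors $a$ and $b$, and it does not contain $b$. So $a$ is its only anchor, and it is an edge already present.
\item The ear joins $u$ and $v$. It is closed by the path $u,a,v$, so it has a single anchor. It is not an edge, so a third pose measures $u$ and $v$.
\end{itemize}
Each case is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
For the first statement it suffices to treat one good block. A single edge is immediate.

\textit{Two anchors $a,b$.} Every other pose $s$ is measured by exactly $a$ and $b$. The form $h$ involves only $z_a$ and $z_b$, and vanishes when they are equal. So for some $c\ge0$,
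\begin{multline}\label{eq:two}
f=c|z_a-z_b|^2\\
+\sum_s\big(\kappa_{as}|z_a-z_s|^2+\kappa_{bs}|z_b-z_s|^2\big).
\end{multline}
Consider a local minimum, and put $y_s=\kappa_{as}z_a+\kappa_{bs}z_b$. If $y_s=0$, then moving $\theta_s$ does not change $f$. The nearby points so obtained are again local minima, and hence critical. This is impossible, because $\partial f/\partial\theta_a$ depends on $\theta_s$ through $2\kappa_{as}\sin(\theta_a-\theta_s)$.

So all $y_s$ are nonzero, and $z_s=y_s/|y_s|$. Then $(z_a,z_b)$ is a local minimum of $c|z_a-z_b|^2-2\sum_s|y_s|$. This function increases strictly with the angle between $z_a$ and $z_b$. Hence $z_a=z_b=z_s$ for all $s$.

\textit{The diamond.} Eliminate $p_a$ and $p_b$, and put $d=p_v-p_u$. For some positive constants $w'_x$,
\[
h=\min_d\sum_{x\in\{u,a,b\}}w'_x|d-z_x(q_v-q_u)|^2 .
\]
This is a nonnegative combination of the terms $|z_x-z_y|^2$. Since $u$ is adjacent to all other poses, Proposition \ref{prop:four} applies.

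For the second statement we use Proposition \ref{prop:bad} and Remark \ref{rem:zero}. Weights not mentioned below are zero.

\textit{A cycle with at least three anchors.} Cut the cycle into three paths, keeping edges with the same tail together. The true displacements $d_1,d_2,d_3$ along these paths are the sides of a nondegenerate triangle. Put $w=1$ on the cycle and on a forest that attaches the remaining poses to it by bridges. In each path, put $\kappa=1$ on the stretch between its first and last anchor. The three stretches are vertex-disjoint.

By \eqref{eq:cycle}, $f=0$ exactly when $z$ equals a constant $\zeta_t$ on the $t$-th stretch and $\sum_t\zeta_td_t=0$. The vectors $\zeta_td_t$ then form a triangle with the true side lengths. Its signed area is continuous and nonzero on the zero set. The choices $\zeta_t=1$ and $\zeta_t=\bar d_t/d_t$ give opposite signs. So the zero set splits in two, and $N(f)\ge2$ by Lemma \ref{lem:persist}.

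\textit{Three poses $a,b,c$ measuring $u$ and $v$.} Put $w=1$ on the cycle $u,a,v,b$ and on bridges attaching the other poses. Then $h=\gamma|z_a-z_b|^2$, with $\gamma=|q_u-q_v|^2/4>0$. Put $\kappa=\gamma$ on the path $a,u,c,v,b$. Now $f$ is the equally weighted chordal orientation cost of a five-cycle. Equal steps of $0$ or $\pm2\pi/5$ are strict local minima in its relative angles, since $\cos(2\pi/5)>0$. So $N(f)\ge3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:loop}]
Let $q_{i+1}-q_i=s>0$ when $r$ divides $i$, and $q_{i+1}=q_i$ otherwise. There are $J+1=\lceil L/r\rceil$ long steps. Let $a\in\{0,L\}$ be the tail of the closing edge. By \eqref{eq:cycle},
\[
\frac f{s^2}=\frac1{L+1}\Big|\sum_{j=0}^{J}z_{rj}-(J+1)z_a\Big|^2+\frac g{s^2}.
\]
By the equality case of the triangle inequality, the first term vanishes exactly on the set $Z$ where all $z_{rj}$ equal $z_a$.

On $Z$, each stretch from pose $rj$ to pose $r(j+1)$, for $j<J$, becomes a separate cycle of length $r$. For either cost, equal steps of $0$ or $\pm2\pi/r$ are strict local minima on this cycle. Give the remaining edges zero residual. Then $g|_Z$ has $3^J$ strict local minima, and Lemma \ref{lem:persist}(b) applies for large $s$.
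\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
\textit{Upper bound.} For a block with $\ell+1$ poses, the critical set is defined by quadratic equations in the $2\ell$ sines and cosines of its relative angles. A subset of $\R^k$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ connected components \cite{Milnor}. So this critical set has at most $9^\ell$ components. By Sard's theorem, the cost of the block is constant on each.

Take a well $U$ and a minimizer of $f$ in it. By Theorem \ref{thm:unique}, this point agrees with the ground truth in each good block. In each bad block it selects a component of the critical set. The product of these components is connected, and $f$ is constant on it. It therefore cannot meet $\partial U$, and lies in $U$. Disjoint wells select different products, so $N(f)\le9^{n_b}$.

\textit{Lower bound.} Ground truths for different blocks can be translated to fit together, and a product of wells is a well. So $M$ is at least the product of its values on the blocks. By Remark \ref{rem:zero}, deleting loop closures does not increase $M$. It suffices to prove $\ell\le27\log M$ for one bad block with poses $0,\dots,\ell$.

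We choose a chain of overlapping loop closures, known as a vine \cite{BondyLocke}. Put $y_0=1$. While $y_{t-1}<\ell$, choose an edge with ends $x_t<y_{t-1}$ and $y_t$, with $y_t$ as large as possible. Since $y_{t-1}$ is not a cut vertex, $y_t>y_{t-1}$. The process ends with $y_k=\ell$. By maximality,
\begin{equation}\label{eq:vine}
x_t<y_{t-1}\le x_{t+1}<y_t<y_{t+1}\qquad(t<k).
\end{equation}

The intervals $[x_t,y_t]$ cover $[0,\ell]$. Two of them with indices of equal parity share at most one pose. Keep only the odd closures, and then only the even ones. Proposition \ref{prop:loop} with $r=5$ gives
\[
M^2\ge\prod_{t=1}^k3^{(y_t-x_t)/5-1}\ge3^{\ell/5-k}.
\]

Next keep the pairs of closures numbered $(1,2)$, $(4,5)$, and so on. By \eqref{eq:vine}, each pair forms its own block with at least four poses. Such a block is bad. Theorem \ref{thm:unique}, applied to these blocks and to the original one, gives
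\[
\log M\ge\max\big(1,\lfloor(k+1)/3\rfloor\big)\ge k/4 .
\]
Hence $\ell\le5(4+2/\log3)\log M\le27\log M$.
\end{proof}

\subsection*{Arbitrary cost, and three dimensions}

The next proof places many poses at the same point. Placements of this kind are used in \cite{GLS} to construct flexible frameworks.

\begin{proof}[Proof of Theorem \ref{thm:any}]
Assume $\beta\ge1$.

\textit{Choosing the sites.} For an edge $e=(b,A)$ of $\mathcal H$, with $b$ a pose and $A$ a submap, let $D(e)$ be the set of edges incident to submaps within distance 4 of $A$. Then $|D(e)|\le\Delta^5$.

Draw $k=\lceil\beta/(2\Delta^5)\rceil$ edges $e_1,\dots,e_k$ independently and uniformly. Call $e_t$ a \textit{site} if it lies on a cycle that avoids $D(e_s)$ for all $s\ne t$. Deleting these sets leaves more than $\beta/2$ independent cycles. It therefore leaves more than $\beta/2$ edges on cycles. So $e_t$ is a site with probability at least $\beta/(2m)$. Fix an outcome with $r\ge\lceil\beta^2/(4\Delta^5m)\rceil$ sites.

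\textit{The ground truth.} For each site $(b,A)$, put $q_b=\ii$ and place the other poses of $A$ at $1$. Place all remaining poses at $0$. The submaps of different sites are at distance greater than 4, so no submap meets two of them. Two submaps share at most one pose. Hence, in every submap, all poses but at most one have the same true position.

\textit{Distances on the zero set.} Suppose $h(\Theta)=0$ and $P=P^\star(\Theta)$. Two poses $j,j'$ in the view of $i$ satisfy $p_j-p_{j'}=z_i(q_j-q_{j'})$, so they are at their true distance.

Each submap is connected under the relation of sharing a view, and stays so when any one pose is removed. Indeed, this holds for a view, and it passes to the union of two sets that share two poses. So the poses of a submap that share a true position also share an estimated position. The exceptional pose, if there is one, is at its true distance from them. Thus all distances within a submap are the true ones.

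For a site $(b,A)$, follow its cycle from $b$, away from $A$, until the first pose $x\in A\setminus\{b\}$. At least one pose $y$ lies in between, since no other submap shares two poses with $A$. All the poses in between have true position $0$, so their estimates coincide. Therefore $p_b,p_x,p_y$ form a triangle with sides $\sqrt2,1,1$. The sign of its area is locally constant on the zero set of $h$.

\textit{All signs occur.} For any set of sites, move $b$ from $\ii$ to $-\ii$. Each submap occupies at most two points, whose distance is unchanged. So the move agrees on each submap with a rotation followed by a translation. Give each anchor the rotation of the submap containing its view. All position residuals then vanish. A global rigid motion restores pose $0$ without changing any signed area.

So the zero set of $h$ splits into $2^r$ disjoint nonempty closed sets. Scaling the ground truth by $s$ changes the cost to $s^2(h+g/s^2)$. Lemma \ref{lem:persist}(b) gives $N(f)\ge2^r$ for large $s$.
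\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:3d}]
(a) Number the poses around the cycle. As in \eqref{eq:cycle}, $h$ is a multiple of $|\sum_kR_ka_k|^2$, for vectors $a_k\in\R^3$ with sum zero. Put $A=\sum_ke^{2\pi\ii k/n}a_k\in\C^3$.

A line and a conic in the complex projective plane always meet. So some nonzero $v\in\C^3$ satisfies $A^\top v=0$ and $v^\top v=0$. After scaling, $v=v_1+\ii v_2$ with $v_1,v_2$ orthonormal. Let $R_k$ be the rotation by $2\pi k/n$ about $v_1\times v_2$. The component of $\sum_kR_ka_k$ along this axis is zero because $\sum_ka_k=0$. Its component in the plane of $v_1,v_2$ is $A^\top v=0$. Hence $h=0$.

The closed geodesic polygon through the $R_k$ is not contractible in $SO(3)$, and neither is any nearby polygon. So for nearby poses the residual angles sum to at least $2\pi$. Under the stated bounds on $n$, the function $\rho$ is increasing and convex near $2\pi/n$. By Jensen's inequality, $g$ has a local minimum at our point, with positive value. So does $h+g$.

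(b) Take a block with anchors $a,b$, and fix $R_a=I$. Here $h=\|(I-R_b)X\|_F^2$ for a fixed matrix $X$. Let $y_i$ be a unit quaternion for $R_i$. At a local minimum, each other pose $s$ locally maximizes
\[
\kappa_{as}\langle y_a,y_s\rangle^2+\kappa_{bs}\langle y_b,y_s\rangle^2
\]
on the unit sphere. So $y_s$ is a top eigenvector of this form, and lies in the span of $y_a$ and $y_b$. All the rotations thus share one axis. On rotations about this axis, $f$ has the form \eqref{eq:two}, whose only local minimum is the ground truth.
\end{proof}

\end{document}
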